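# Tight Lower Bounds for Direction-Constrained Compression without Error Feedback in High-Dimensional Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Directional constraints were recently proposed as a low-memory substitute for error feedback. If every coordinate of the compression error agrees in sign with the global gradient (coordinatewise ACTION), compressed gradient descent reduces the squared gradient norm at the rate $O(T^{-1/2})$. However, the standard lower bounds for noisy or compressed gradients erase coordinates, which this constraint forbids. We determine the optimal dimension-free rate for smooth nonconvex objectives when heterogeneous nodes apply worst-case direction-constrained compressors to their current gradients. The rate is $\Theta(T^{-4/7})$. Our main result is the lower bound, which holds in polynomial dimension against every randomized server algorithm, with unlimited memory and unbounded queries. A sign-backtracking method with four bits of server state per coordinate matches it up to a universal constant. For the lagged variant, L-ACTION, we locate up to a constant the fraction of wrongly signed gradient energy that can be tolerated. For positive fractions below this threshold the complexity is unchanged. Above it, no dimension-free number of rounds suffices.

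## 1 Introduction

Gradient compression lowers the cost of communication in distributed training, but it also limits what the server can learn. We study this limit for the problem

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1}$$

where node $i$ holds a smooth, possibly nonconvex function $f_i$.

Biased compression can make gradient descent diverge (Beznosikov et al., 2023). Error feedback (EF) prevents this by storing a numerical vector at every node (Richtárik et al., 2021). Anonymous (2027) instead constrains the signs of the compression error. Let $\omega$ bound the relative squared error, $\zeta$ the heterogeneity, $L$ the smoothness and $\Delta$ the initial gap, and put

$$\kappa:=1+\omega+\omega\zeta^2/\epsilon^2.$$

Their ACTION theorem gives $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ after $O(\kappa L\Delta/\epsilon^2)$ rounds.

This bound resembles several optimal ones. Unbiased noise forces $\Omega(\epsilon^{-4})$ queries (Arjevani et al., 2023). Unbiased compression forces $\Omega((1+\omega)L\Delta/\epsilon^2)$ rounds for zero-respecting algorithms (Huang et al., 2022). Shyam & Bullins (2026) give zero-respecting lower bounds for biased oracles, at accuracies no finer than the bias. All three constructions delay the algorithm by setting an informative coordinate to zero. Coordinatewise ACTION preserves the sign of every nonzero coordinate and never shrinks its magnitude. To our knowledge, the best previous bound that applies to it is the exact-gradient bound $\Omega(L\Delta/\epsilon^2)$ of Carmon et al. (2020).

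We close the gap of a factor $\kappa$ between these bounds. Our results concern nodes that compress their current gradients, with $n\ge2$ and $\epsilon^2$ at most a small multiple of $L\Delta$. The contributions are:

- **A lower bound for all randomized algorithms.** In polynomial dimension, worst-case direction-constrained compression requires $\Omega(\kappa^{3/4}L\Delta/\epsilon^2)$ rounds. This is $\Omega(\epsilon^{-7/2})$ when $\omega\zeta^2>0$.
- **A matching method.** Undoing a randomly scaled step on the coordinates whose signs flip attains this bound, with no logarithmic loss.
- **A threshold for lagged references.** Suppose at most a fraction $r>0$ of the gradient energy receives the wrong sign. L-ACTION has the same complexity if $r\kappa$ is small, and has no finite dimension-free complexity if $r\kappa$ is large. In particular, the L-ACTION convergence theorem of Anonymous (2027) does not hold as stated.

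## 2 Theoretical Results of Direction-Constrained Compression

We use the setting of Anonymous (2027), with the origin as the initial point.

**Assumption 1 (Smoothness and Initial Gap).** *Every $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.*

**Assumption 2 (Heterogeneity).** *$\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$ for all $i$ and $x$.*

**Definition 1 (Compressors).** *For a reference $y\in\mathbb R^d$, the class $\mathbb B(\omega,y)$ consists of the maps $\mathcal C$ with $\|\mathcal C(v)-v\|^2\le\omega\|v\|^2$ and $y_j[\mathcal C(v)-v]_j\ge0$ for all $v$ and $j$.*

**Definition 2 (Protocols).** *In round $t$ the server chooses $x^t$ and receives the $n$ messages $\mathcal C^t(\nabla f_i(x^t))$, whose average is $g^t$. Its queries and its output $\hat x$ are arbitrary measurable functions of earlier messages and private randomness. The compressor $\mathcal C^t$ may depend on the objectives, the past and $x^t$.*

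- *Under **ACTION**, $\mathcal C^t\in\mathbb B(\omega,\nabla f(x^t))$.*
- *Under **L-ACTION($r$)**, $\mathcal C^t\in\mathbb B(\omega,g^{t-1})$ with $g^{-1}=0$. For $t>0$, coordinates where $g^{t-1}$ vanishes are sent exactly. In every round, the coordinates with $g^t_j[\nabla f(x^t)]_j<0$ carry at most a fraction $r$ of $\|\nabla f(x^t)\|^2$.*

An *instance* consists of objectives satisfying Assumptions 1–2 and an admissible rule for choosing compressors.

**Remark 1 (Comparison with EF).** The server is unrestricted, but the input to each compressor is the current local gradient. EF changes this input, so our lower bounds do not apply to it. We use ACTION in its coordinatewise form, which is the form enforced by the compressors of Anonymous (2027).

### 2.1 Descent Analysis under Sign Backtracking

Algorithm 1 in Appendix A fixes a direction and follows it for an epoch of $N$ steps. When a coordinate reports the opposite sign, the algorithm steps back in that coordinate and freezes it for the rest of the epoch. Stepping back after a sign flip comes from Rprop (Riedmiller & Braun, 1993). The exponentially distributed step lengths come from Zhang & Cutkosky (2024).

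**Lemma 1 (Descent over One Epoch).** *Let $N^4\ge1+\omega$ and $\eta=1/(64LN^3)$. Under ACTION, or under L-ACTION($r$) with $r\le1/(1024N^4)$, an epoch started at $x^0$ satisfies*

$$\mathbb Ef(x^N)\le f(x^0)-\frac1{512LN^2}\Big(\|\nabla f(x^0)\|^2-\frac{\omega\zeta^2}{N^4}\Big).\tag{2}$$

Each coordinate is frozen at most once. The usual quadratic smoothness penalty is therefore paid once per epoch instead of once per step.

### 2.2 ACTION: Matching Lower and Upper Bounds

Our main theorem shows that this saving is the largest possible. Below, $c_0$ is a sufficiently small and $C_0$ a sufficiently large universal constant.

**Theorem 1 (Lower Bound for ACTION).** *Let $n\ge2$, $\omega,\zeta\ge0$ and $0<\epsilon^2\le c_0L\Delta$. There is a dimension, polynomial in $\kappa$ and $L\Delta/\epsilon^2$, in which the following holds. For every randomized algorithm using*

$$T\le c_0\,\kappa^{3/4}L\Delta/\epsilon^2$$

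*rounds of ACTION, some instance gives $\Pr[\|\nabla f(\hat x)\|\ge2\epsilon]\ge1/3$. In particular, $\mathbb E\|\nabla f(\hat x)\|^2>\epsilon^2$.*

*If $\kappa\ge C_0$, the bound persists when the server queries $Q$ points per round and also learns, at each of them, the signs of $\nabla f$ and the value of $f$ to within $\gamma\epsilon^2/L$. Here $Q\ge1$ and $\gamma\in(0,1)$ are arbitrary, and the dimension also depends polynomially on $Q$ and $\log(1/\gamma)$.*

**Theorem 2 (Upper Bound for ACTION).** *Let $\epsilon^2\le L\Delta$. On every instance, in any dimension, repeated epochs of Algorithm 1 give $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ within $O(\kappa^{3/4}L\Delta/\epsilon^2)$ rounds of ACTION.*

For fixed positive $L,\Delta,\omega,\zeta$ and large $T$, the dimension-free minimax value of $\mathbb E\|\nabla f(\hat x)\|^2$ is therefore

$$\Theta\big((L\Delta/T)^{4/7}(\omega\zeta^2)^{3/7}\big).$$

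When $\zeta=0$, the optimal dependence on the compression error is $(1+\omega)^{3/4}$.

### 2.3 L-ACTION: A Threshold for Sign Inconsistency

**Theorem 3 (Complexity of L-ACTION).** *Let $n\ge2$, $0<\epsilon^2\le c_0L\Delta$ and $0<r\le1$.*

*(a) The first assertion of Theorem 1 holds under L-ACTION($r$), in a dimension that also depends polynomially on $\log(1/r)$.*

*(b) If $r\kappa\le2^{-15}$, Theorem 2 holds under L-ACTION($r$).*

*(c) If $r\kappa\ge C_0$, then for every $T$ there is a dimension in which every randomized $T$-round algorithm has an instance with $\Pr[\|\nabla f(\hat x)\|\ge2\epsilon]\ge1/3$.*

**Remark 2 (An Error Floor).** Part (c) gives the worst-case floor $\Omega(\min\{L\Delta,r\omega\zeta^2\})$ for every algorithm. Theorem 2 of Anonymous (2027) asserts a dimension-free bound that tends to zero for small fixed $r$, so it fails when $r\omega\zeta^2>0$. The passage from its Eq. (43) to its Eq. (44) needs $(1+r)L\eta\ge r+(5\omega+3)L^2\eta^2$. This excludes the vanishing step size used there.

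## 3 Hard Direction-Constrained Compressors

The construction is a chain of $K$ stages. Each stage takes about $N$ rounds to cross and lowers the objective by $O(N^{-2})$. A hidden set of coordinates, of density about $N^{-4}$, raises the gradient norm to a constant without changing any sign. Concealing its magnitudes costs a squared compression error of order $N^4\asymp\kappa$. A unit of descent thus takes $N^3\asymp\kappa^{3/4}$ rounds.

The gates between stages follow the zero-chain idea of Carmon et al. (2020). Within a stage we use Nemirovski's (1994) extremum of offset linear forms, smoothed as in Guzmán & Nemirovski (2015). The new ingredients are the hidden set and a treatment of large queries that does not expose it.

### 3.1 The Objective

Fix a nondecreasing $C^\infty$ function $\Gamma$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

$$A(t)=\int_{-\infty}^t\Gamma(s)\,ds,\qquad\sigma(t)=\int_0^t\Gamma(3-|s|)\,ds.$$

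Then $\sigma$ is the identity on $[-2,2]$, $|\sigma|\le3$, $0\le\sigma'\le1$, and $\sigma'=0$ outside $[-3,3]$.

**Partitions.** Let $N,K\ge1$ be integers and let $m$ be a multiple of $4N^4$. Split $Km$ coordinates into public blocks $B_1,\dots,B_K$ of size $m$. Partition each $B_k$ into secret classes $I_{k,1},\dots,I_{k,N+3}$ of sizes $p_im$, where

$$p_1=\dots=p_N=\frac1{4N},\quad p_{N+1}=\frac14,\quad p_{N+2}=\frac1{4N^4},\quad p_{N+3}=\frac12-\frac1{4N^4}.$$

The hidden set is $I_{k,N+2}$. For $i\le N+2$, let $I_{k,>i}$ be the union of the later classes. Its size is $\bar p_im$ with $\bar p_i\in[1/4,1]$. For $w\in\mathbb R^{Km}$, define the Helmert contrasts

$$e_{k,i}=\frac{\mathbf 1_{I_{k,>i}}}{\bar p_i}-\frac{\mathbf 1_{I_{k,i}}}{p_i},\qquad v_{k,i}=\frac{\langle e_{k,i},w\rangle}m.$$

Thus $v_{k,i}$ is the mean of $w$ on $I_{k,>i}$ minus its mean on $I_{k,i}$. The vectors $e_{k,i}$ are orthogonal, because each sums to zero and is constant on the supports of the later ones. Also $\|e_{k,i}\|^2/m\le2/p_i$.

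**The chain.** Put $q_0=3$, $q_k=v_{k,N+1}$ and $z_k=v_{k,N+2}/N^2$. With $\pi$ ranging over probability vectors in $\mathbb R^{N+1}$, define

$$P_k=\min_\pi\Big\{\sum_{i=1}^{N+1}\pi_i\Big(v_{k,i}+\frac iN\Big)+\frac{\|\pi\|^2}{8N}\Big\},$$

$$W(P,q)=(1-\Gamma(q-1))\,A(-1-P)+\Gamma(q-1)\,(A(8-P)-9).$$

Let $\psi_k=\Gamma(q_{k-1}-2)\Gamma(4-q_k)$ and $\hat\psi=\psi/\sqrt{1+\|\psi\|^2}$. Set

$$E(q,z)=\tfrac1{16}\Gamma(2-\|z\|^2)\langle\hat\psi,z\rangle,\qquad\Phi(w)=\frac1{N^2}\sum_{k=1}^KW(P_k,q_{k-1})+E(q,z).$$

**Large queries.** A strong confining term would let the server use sign changes to measure gradient magnitudes. Instead, we saturate large coordinates and slowly switch on a second hard function. Let $J\ge1$, and let $H:\mathbb R^{d'}\to[0,\infty)$ be $C^\infty$ and $1$-smooth with $H(0)=J$. Put

$$\Lambda=96\|\Gamma'\|_\infty^2JKN^6,\quad\xi_j=\frac{\sqrt m\,x_j}\Lambda,\quad w_j(x)=\Lambda\sigma(\xi_j),\quad\chi(x)=\Gamma\Big(\frac{8N^4}m\sum_j\Gamma(|\xi_j|-1)\Big).$$

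The objective is

$$F(x,x')=\Phi(w(x))+H(x')-(1-\chi(x))\,J\sigma(H(x')/J).\tag{3}$$

Write $\alpha_{k,i}=\partial\Phi/\partial v_{k,i}$, $s_j=\sigma'(\xi_j)$ and $a=\sqrt m\,\nabla_xF$. The chain rule gives

$$a_j=s_j(h_j+b_j)+\rho_j,\qquad h=\sum_k\sum_{i\le N+1}\alpha_{k,i}e_{k,i},\qquad b=\sum_k\alpha_{k,N+2}e_{k,N+2},\tag{4}$$

where $\rho_j=\sqrt m\,\partial_j\chi\cdot J\sigma(H/J)$. We have $|\rho_j|\le24\|\Gamma'\|_\infty^2JN^4/\Lambda$, and $\rho_j\ne0$ forces $|\xi_j|<2$, so that $s_j=1$. Hence

$$|\rho_j|\le s_j/(4N^2).\tag{5}$$

### 3.2 Direction-Constrained Enclosures

Fix $0<\tau\le1/(8KN^2)$. To *round* a number is to replace it by the next strictly larger multiple of $\tau$. At $(x,x')$, our oracle returns:

1. $H(x')$ and $\nabla H(x')$;
2. the rounded vector $\bar h$, the rounded value of $\Phi(w(x))$, and the rounded values $\beta_k$ of $\|b_{B_k}\|_\infty$ and $\mu_k$ of $\|a_{B_k}\|_\infty$;
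3. $\operatorname{sign}(a_j-\theta\tau s_j)$ for every $j$ and every $\theta\in\{-1,0,1\}$.

The query and item 1 determine $s$, $\rho$ and $\nabla_{x'}F$. By (4), for $j\in B_k$ the number $a_j$ lies in the interval with center $s_j\bar h_j+\rho_j$ and radius $\beta_k+\tau$. Modify this interval as follows:

- If $a_j>\tau s_j$, intersect it with $[\tau s_j,\infty)$.
- If $a_j<-\tau s_j$, intersect it with $(-\infty,-\tau s_j]$.
- Otherwise, replace it by $[-\tau,\tau]$.

The result $[l_j,u_j]$ contains $a_j$ and is computable from the answer. Its endpoints are nonzero, since $a_j\neq0$ implies $s_j>0$. Both have the sign of $a_j$ whenever $|a_j|>\tau$. Our compressor will send the endpoint to which the reference points.

**Lemma 2 (Regularity).** *There is a universal $C_\star\ge1$ such that $F$ is $C_\star$-smooth, $F(0)-\inf F\le9K/N^2+1$, and at every point*

$$\|u-l\|^2/m\le C_\star N^4,\qquad\sum_k\mu_k^2\le C_\star(N^4+K/N^2).$$

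**Lemma 3 (Hardness).** *Given $N,K,Q,\tau$, there are $J,m,d'$, polynomial in $N,K,Q$ and $\log(1/\tau)$, with the following property. For every randomized algorithm making $K(N+1)$ rounds of $Q$ oracle calls, there are $H$ and partitions such that, with probability at least $1/3$, every query has $\|\nabla F\|\ge1/16$.*

### 3.3 Direction-Constrained Quantization

A fixed, public compressor can also be hard. We use a blockwise version of the two-bit quantizer of Anonymous (2027). On each block, let $\mu$ be the least multiple of a fixed unit that exceeds all input magnitudes in the block. Replace $v_j$ by $\mu\lceil v_j/\mu\rceil$ if $y_j>0$, by $\mu\lfloor v_j/\mu\rfloor$ if $y_j<0$, and by a nearest multiple of $\mu$ otherwise. Leave coordinates outside the blocks unchanged. If the squared error would exceed $\omega\|v\|^2$, return $v$ instead.

**Corollary 1 (A Fixed Quantizer).** *If $L\Delta\le\omega\zeta^2$, Theorem 1 holds with this compressor, for blocks and a unit that depend only on the problem parameters.*

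## 4 Conclusion

When nodes compress their current gradients, coordinatewise ACTION has dimension-free round complexity $\Theta(\kappa^{3/4}L\Delta/\epsilon^2)$. Lagged references have the same complexity when the permitted sign inconsistency is positive and below a constant multiple of $1/\kappa$. Above a larger multiple, the target accuracy cannot be guaranteed independently of dimension. Our instances are high-dimensional, and the complexity in small dimension remains open.

## References

Anonymous. Distributed optimization with direction-constrained biased compression. Submission to ICLR, 2027.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

A. Beznosikov, S. Horváth, P. Richtárik, and M. Safaryan. On biased compression for distributed learning. *JMLR*, 2023.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020. arXiv:1710.11606.

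C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

X. Huang, Y. Chen, W. Yin, and K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

P. Richtárik, I. Sokolov, and I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*, 2021.

M. Riedmiller and H. Braun. A direct adaptive method for faster backpropagation learning: The RPROP algorithm. *IEEE ICNN*, 1993.

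A. Shyam and B. Bullins. On the limits of biased derivative information for nonconvex stochastic optimization. arXiv:2606.19553, 2026.

Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. *ICML*, 2024.

## A Algorithm

**Algorithm 1 (One Epoch of Sign Backtracking).** Input: $x^0$, $N$, $\eta$.

1. Obtain the aggregate $g^0$ at $x^0$. Form $D^0$ by rounding each coordinate of $g^0$ away from zero to a multiple of $\|g^0\|/\sqrt d$. Zero coordinates stay zero.
2. For $s=1,\dots,N$:
   - Draw $\theta_s\sim\mathrm{Exp}(1)$ and obtain the aggregate $g^s$ at $\tilde x^s=x^{s-1}-\eta\theta_sD^{s-1}$.
   - Let $U^s$ be the restriction of $D^{s-1}$ to $\{j:g^s_jD^{s-1}_j<0\}$.
   - Set $x^s=\tilde x^s+\eta U^s$ and $D^s=D^{s-1}-U^s$.
3. Return $x^N$.

Under L-ACTION, each point is queried twice in succession and the second aggregate is used.

The integer magnitudes in $D^0$ sum to at most $2d$. With unary coding and one sign bit each, the direction occupies at most $4d$ bits and one scalar.

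## B Proof of Lemmas

### B.1 Proof of Lemma 1

Put $\tilde x^0=x^0$, $U^0=0$ and $a^s=\nabla f(\tilde x^s)$. Condition on the history up to and including $g^0$. By Jensen's inequality and Assumption 2,

$$\|g^0-a^0\|^2\le\frac\omega n\sum_i\|\nabla f_i(x^0)\|^2\le\omega(\|a^0\|^2+\zeta^2).$$

Therefore

$$\|D^0\|^2\le4\|g^0\|^2\le8\big((1+\omega)\|a^0\|^2+\omega\zeta^2\big).\tag{6}$$

For each $s$ there is a set $S_s$ with

$$\|a^s_{S_s}\|^2\le r\|a^s\|^2,\qquad a^s_j(g^s_j-a^s_j)\ge0\quad(j\notin S_s).\tag{7}$$

Under ACTION, take $S_s=\emptyset$ and $r=0$. Under L-ACTION, take the coordinates where the first of the two aggregates has the wrong sign. Outside this set, either $a^s_j=0$, or the reference has the correct sign, or the coordinate is sent exactly.

*Accounting for the steps.* Integration by parts gives $\mathbb E[\varphi(\theta)-\varphi(0)]=\mathbb E\varphi'(\theta)$ when $\theta\sim\mathrm{Exp}(1)$ and $\varphi'$ is Lipschitz. Hence $\mathbb E[f(\tilde x^s)-f(x^{s-1})]=-\eta\,\mathbb E\langle a^s,D^{s-1}\rangle$. Smoothness gives $f(x^s)\le f(\tilde x^s)+\eta\langle a^s,U^s\rangle+L\eta^2\|U^s\|^2/2$. The $U^s$ are restrictions of $D^0$ to disjoint sets, so

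$$\mathbb Ef(x^N)\le f(x^0)-\eta\sum_{s=1}^N\mathbb E\langle a^s,D^s\rangle+\frac{L\eta^2}2\|D^0\|^2.\tag{8}$$

*The surviving direction.* Let $V_j=\max_s|a^s_j-a^0_j|$. Since $\tilde x^s-\tilde x^{s-1}=\eta U^{s-1}-\eta\theta_sD^{s-1}$,

$$\|V\|\le\sum_s\|a^s-a^{s-1}\|\le L\eta\|D^0\|\sum_s(1+\theta_s).$$

It follows that $\mathbb E\|V\|^2\le5L^2\eta^2N^2\|D^0\|^2$.

Put $G_j=(|a^0_j|-V_j)_+$, $Z=\|a^0\|+\|V\|$ and $S=\bigcup_{s=0}^NS_s$. Then $G_j\le|a^s_j|$ and $\|a^s\|\le Z$ for all $s$. Consequently $\|G_S\|^2\le(N+1)rZ^2\le Z^2/16$.

By (7), $a^s_jD^s_j\ge0$ for $j\notin S_s$. If $j\notin S$ and $G_j>0$, all the $a^s_j$ and $g^s_j$ share one sign. Such a coordinate is never frozen and has $|D^0_j|\ge|a^0_j|$, so $a^s_jD^s_j\ge G_j^2$. Thus

$$\begin{aligned}\langle a^s,D^s\rangle&\ge\|G\|^2-Z^2/16-\sqrt r\,Z\|D^0\|\\&\ge\|G\|^2-Z^2/8-4r\|D^0\|^2\\&\ge\tfrac14\|a^0\|^2-\tfrac54\|V\|^2-4r\|D^0\|^2.\end{aligned}$$

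The last step uses $\|G\|^2\ge\frac12\|a^0\|^2-\|V\|^2$. Substituting in (8),

$$\mathbb Ef(x^N)\le f(x^0)-\eta N\Big[\frac{\|a^0\|^2}4-\Big(\frac{25}4L^2\eta^2N^2+\frac{L\eta}{2N}+4r\Big)\|D^0\|^2\Big].$$

The inner parenthesis is at most $1/(64N^4)$. Now (6) and $N^4\ge1+\omega$ give (2). ∎

### B.2 Proof of Lemma 2

We first record the properties of the components.

The minimand defining $P_k$ is $1/(4N)$-strongly convex. Hence the gradient of $P_k$ in its contrasts is the unique minimizer $\pi_k$, and this gradient is $4N$-Lipschitz. Moreover,

$$\min_{i\le N+1}v_{k,i}\le P_k\le q_k+3,\qquad\pi_{k,i}>0\ \Rightarrow\ v_{k,i}+\frac iN\le v_{k,i'}+\frac{i'}N+\frac1{4N}\quad(i'\le N+1).\tag{9}$$

The implication follows from the optimality condition on the simplex.

Since $0\le A(8-P)-A(-1-P)\le9$, the first and second derivatives of $W$ are bounded, and $\partial_qW\le0$. Also $W\ge-9$ everywhere, and $W\le0$ for $P\ge-1$. Finally,

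$$\partial_PW=-1\ \text{ if }q\ge2,\ P\le7;\qquad\partial_PW=0\ \text{ if }q\le1,\ P\ge-1;\qquad\partial_qW=0\ \text{ if }q\le1.\tag{10}$$

Each $q_k$ affects at most two entries of $\psi$. So $q\mapsto\hat\psi$ is bounded, with first and second derivatives of operator norm $O(1)$ uniformly in $K$. The same holds for $z\mapsto\Gamma(2-\|z\|^2)z$. Therefore

$$|E|\le1,\qquad\|\nabla E\|+\|\nabla^2E\|=O(1),\qquad\|\nabla_qE\|=O(\|z\|).\tag{11}$$

For $i\le N+1$ we have

$$\alpha_{k,i}=\frac{\partial_PW(P_k,q_{k-1})}{N^2}\pi_{k,i}+\mathbf 1_{\{i=N+1\}}\Big(\frac{\partial_qW(P_{k+1},q_k)}{N^2}+\partial_{q_k}E\Big),\tag{12}$$

where the term involving $P_{K+1}$ is omitted.

*Error bounds.* Since $\|e_{k,i}\|_\infty=1/p_i$, we get

$$\|h_{B_k}\|_\infty=O(1/N+|\partial_{q_k}E|),\qquad\|b_{B_k}\|_\infty\le4N^2|\partial_{z_k}E|.\tag{13}$$

Square these bounds and sum over $k$. Together with (5), (11), $K\tau^2\le1$ and $u_j-l_j\le2(\beta_k+\tau)$, this gives both inequalities of the lemma.

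*Gap.* We have $F(0)=\Phi(0)\le0$. Since $0\le J\sigma(H/J)\le H$, we also have $F\ge\Phi\ge-9K/N^2-1$.

*Smoothness.* Each $W(P_k,q_{k-1})$ is $O(N)$-smooth in the contrasts. Summands of equal parity use disjoint variables, so their total is also $O(N)$-smooth. By orthogonality, the linear maps from $w/\sqrt m$ to $(v_{k,i})_{i\le N+1}$ and to $(q_k,z_k)_{k\ge1}$ have norms at most $\sqrt{8N}$ and $\sqrt8$. Hence $\Phi$ is $O(1)$-smooth as a function of $w/\sqrt m$. Its gradient in that variable is $(h+b)/\sqrt m$, whose entries are $O(N^2/\sqrt m)$.

The map $x\mapsto w(x)/\sqrt m$ is $1$-Lipschitz, and $x\mapsto s$ is $O(\sqrt m/\Lambda)$-Lipschitz. So $\Phi(w(x))$ has smoothness $O(1+N^2/\Lambda)=O(1)$.

Finally, $\|\nabla H\|^2\le2H$ because $H$ is nonnegative and $1$-smooth. The derivatives of $\sigma$ vanish beyond $3$, so $J\sigma(H/J)$ has value $O(J)$, gradient $O(\sqrt J)$ and Hessian $O(1)$. Direct differentiation gives

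$$\|\nabla\chi\|=O(N^4\sqrt K/\Lambda)=O(1/J),\qquad\|\nabla^2\chi\|=O(N^8K/\Lambda^2)=O(1/J^2).$$

By the product rule, the remaining terms of (3) are $O(1)$-smooth. ∎

### B.3 Proof of Lemma 3

We use two published results.

**Fact 1 (Carmon et al., 2020, Theorem 2 with $p=1$).** *There is a universal $c_1\in(0,1)$ such that, for each $J\ge1$, the following holds in some dimension $d'$ polynomial in $J$. For every randomized algorithm using exact values and gradients, there is a $1$-smooth $C^\infty$ function $H_0$ with $H_0(0)-\inf H_0\le J$ for which, with probability at least $1/2$, the first $\lfloor c_1J\rfloor$ queries all have gradient norm above $1$.*

**Fact 2 (Hoeffding, 1963, Theorems 2 and 4).** *Draw $k$ values without replacement from a population in an interval of length $R$. Their mean differs from the population mean by more than $t$ with probability at most $2e^{-2kt^2/R^2}$.*

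Let $T_0=K(N+1)$, $J=(QT_0+1)/c_1$ and $\delta=c_2/(N\sqrt K)$, where $c_2\le1/4$ is a small universal constant. Order the $T_0$ pairs $(k,i)$ with $i\le N+1$ lexicographically, and order their classes in the same way. For $t\le T_0$, call a query *$t$-typical* if $|v_{k,i}|\le\delta$ for all $k$ and all $i\le N+2$, except possibly at the first $t-1$ pairs. Steps 1–3 concern a $t$-typical query.

**Step 1: at most one new class is exposed.** Let $(k^*,i^*)$ be the $t$-th pair.

- For $k\ge k^*$ we have $|q_k|\le\delta$. Then $\psi$ is locally independent of $q_k$, and by (10) the parenthesis in (12) vanishes.
- For $k>k^*$ we also have $P_k\ge-\delta$ and $q_{k-1}\le\delta$. By (10), the first term in (12) vanishes too.
- For $i>i^*$, (9) gives $\pi_{k^*,i}=0$, because $1/N-2\delta>1/(4N)$.

Thus $\alpha_{k,i}=0$ for every pair after the $t$-th. Define the *cells* to be the first $t$ classes and the remainders of the blocks after their removal. There are at most $K(N+2)$ cells, and $h$ is constant on each.

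**Step 2: the hidden sets change no sign.** We have $\|z\|\le c_2/N^3$, so

$$b=\frac1{16N^2}\sum_k\hat\psi_ke_{k,N+2}.$$

Suppose $b_j\ne0$. Then $j\in I_{k,>N+1}$ for some $k$ with $\psi_k>0$. This forces $q_{k-1}>2$ and $q_k<4$, so $P_k<7$ and $\partial_PW(P_k,q_{k-1})=-1$. By (11), (12) and $\partial_qW\le0$,

$$h_j=\sum_{i\le N+1}\frac{\alpha_{k,i}}{\bar p_i}\le-\frac1{N^2}+4|\partial_{q_k}E|\le-\frac3{4N^2},\tag{14}$$

provided $c_2$ is small enough. Also $b_j\le1/(4N^2)$. By (5), both $a_j$ and $s_jh_j+\rho_j$ are at most $-s_j/(4N^2)$, and both vanish if $s_j=0$. Since $\tau<1/(4N^2)$,

$$\operatorname{sign}(a_j-\theta\tau s_j)=\operatorname{sign}(s_jh_j+\rho_j-\theta\tau s_j),\qquad\theta\in\{-1,0,1\}.\tag{15}$$

This identity is trivial when $b_j=0$, so it holds for all $j$.

**Step 3: the gradient is large.** We have $q_K\le\delta$. The first $k\ge1$ with $q_k\le3$ has $q_{k-1}\ge3$, and hence $\psi_k=1$. So $\|\hat\psi\|^2\ge1/2$.

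Suppose $\chi(x)<1$. Then fewer than $m/(8N^4)$ coordinates have $|\xi_j|\ge2$. Every hidden set therefore contains at least $m/(8N^4)$ coordinates with $s_j=1$. If $\psi_k>0$, then (5) and (14) give $a_j\le b_j=-\hat\psi_kN^2/4$ on those coordinates. Hence

$$\|\nabla F\|^2\ge\frac1m\sum_k\frac m{8N^4}\cdot\frac{\hat\psi_k^2N^4}{16}\ge\frac1{256}.$$

If instead $\chi(x)=1$, then $\nabla_{x'}F=\nabla H$. In both cases,

$$\|\nabla F\|\ge\min\{1/16,\|\nabla H(x')\|\}.\tag{16}$$

**Step 4: all queries are typical with probability at least $5/6$.** We count transcripts, as in the description-length argument of Dwork et al. (2015). Fix $H$ and the algorithm's randomness. Draw the partitions independently and uniformly.

Given a query and the first $t$ classes, we list the answers that are possible if the query is $t$-typical.

- Item 1 of the oracle is determined.
- By Step 1 and (13), $\bar h$ has $O(1/\tau)$ possible values per cell. Each $\beta_k$ and $\mu_k$ has $O(N^2/\tau)$ possible values. The rounded $\Phi$ has $O(K\Lambda/\tau)$, since $\|w\|_\infty\le3\Lambda$.
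- By (15), item 3 on a cell consists of the signs of at most $3m$ known affine functions of one number, the value of $h$ on that cell. This allows at most $6m+1$ patterns per cell.

The list thus has at most $\mathcal M$ entries, where $\log\mathcal M=O(KN\log(m\Lambda/\tau))$.

By induction on $t$, the first $t-1$ classes determine a family of at most $\mathcal M^{Q(t-1)}$ transcripts of $t-1$ rounds. This family contains the actual transcript whenever the queries of each round $t'<t$ are $t'$-typical. It yields at most $Q\mathcal M^{Q(t-1)}$ candidate queries for round $t$.

Condition on the first $t-1$ classes, so that the candidates are fixed. For each contrast tested by $t$-typicality, $I_{k,i}$ and $I_{k,>i}$ are each uniformly distributed subsets of the remainder of $B_k$. Both have size at least $m/(4N^4)$. Apply Fact 2 to each, with range $6\Lambda$ and deviation $\delta/2$. A union bound shows that some round $t$ contains a query that is not $t$-typical with probability at most

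$$4K(N+2)\,T_0\,Q\,\mathcal M^{QT_0}\exp\Big(-\frac{m\delta^2}{288N^4\Lambda^2}\Big).$$

Since $\log\mathcal M$ grows only logarithmically in $m$, a polynomially large $m$ makes this at most $1/6$. This choice depends on neither $H$ nor the algorithm.

**Step 5: choosing $H$.** Define a randomized algorithm for an unknown $H_0$ as follows. It queries $H_0(0)$, sets $H=H_0-H_0(0)+J$, draws the partitions, and simulates the given algorithm. It uses at most $QT_0+1$ queries. Fact 1 supplies an $H_0$ for which $H\ge0$ and, with probability at least $1/2$, all simulated queries have $\|\nabla H\|>1$.

By Step 4 and (16), all queries have $\|\nabla F\|\ge1/16$ with probability at least $1/2-1/6=1/3$. Averaging gives fixed partitions with the same guarantee. ∎

## C Proof of Theorems

### C.1 Proof of Theorem 1, Theorem 3(a) and Corollary 1

Put $\lambda=32\epsilon$. Let $N$ be the largest nonnegative integer with

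$$2C_\star\lambda^2N^4\le\epsilon^2(\kappa-1)=\omega(\epsilon^2+\zeta^2).\tag{17}$$

If $N=0$, then $\kappa=O(1)$, and the bound follows by rescaling Fact 1, with identical objectives and identity compressors. This case does not arise when $\kappa\ge C_0$. Nor does it arise in Corollary 1, where $\kappa\ge1/c_0$. So assume $N\ge1$, which gives $N^4=\Theta(\kappa)$.

*The objectives.* Set $K=N^2\lfloor L\Delta/(10C_\star\lambda^2)\rfloor$, which is at least $N^2$ for small $c_0$. Choose unit vectors $\nu_1,\dots,\nu_n\in\mathbb R^2$ with sum zero, and define

$$f_i(X,X'')=\frac{C_\star\lambda^2}LF\Big(\frac{LX}{C_\star\lambda}\Big)+\zeta\langle\nu_i,X''\rangle.\tag{18}$$

By Lemma 2, Assumptions 1–2 hold. The local gradients are $(\lambda a/\sqrt m,\ \lambda\nabla_{x'}F,\ \zeta\nu_i)$, and $\|\nabla f\|=\lambda\|\nabla F\|$.

*The compressors.* As long as every query so far has $\|\nabla F\|\ge1/16$, the compressor with reference $y$ acts as follows. In each local gradient it replaces $a_j$ by $u_j$ if $y_j\ge0$, and by $l_j$ otherwise. It leaves all other coordinates and all other inputs unchanged. From the first query with a smaller gradient onward, it is the identity.

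The directional constraint holds because $l_j\le a_j\le u_j$. Before the switch to the identity, the squared error is at most

$$C_\star\lambda^2N^4\le\omega(\epsilon^2+\zeta^2)\le\omega\|\nabla f_i\|^2.$$

Under L-ACTION($r$), take $\tau=\sqrt r/(16KN^2)$. The endpoints are nonzero, so the rule for vanishing reference coordinates changes no message. A wrong sign requires $|a_j|\le\tau$. The wrongly signed energy fraction is therefore at most $256K\tau^2\le r$.

*The reduction.* Before the switch, the oracle's answers determine the relevant reference signs and all messages. The server thus induces an oracle algorithm that always applies the endpoint rule. The two runs agree up to and including the first query with $\|\nabla F\|<1/16$.

Count the output as one more round. Since $KN=\Omega(\kappa^{3/4}L\Delta/\epsilon^2)$, a small $c_0$ ensures $T+1\le K(N+1)$. Lemma 3 then gives $\|\nabla f(\hat x)\|\ge\lambda/16=2\epsilon$ with probability at least $1/3$.

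Lemma 3 already allows $Q$ queries per round. The oracle also determines every sign of $\nabla f$, and it determines $f$ to within $C_\star\lambda^2\tau/L$. Taking $\tau\le\gamma/(1024C_\star)$ proves the second assertion of Theorem 1.

*The fixed quantizer.* Use the unit $\lambda\tau/\sqrt m$. Under ACTION, the input equals the reference on the blocks. The quantized value at $j\in B_k$ is then $\lambda\mu_k\operatorname{sign}(a_j)/\sqrt m$, which the oracle determines. By Lemma 2, the squared error is at most

$$C_\star\lambda^2(N^4+K/N^2)\le\tfrac12\omega(\epsilon^2+\zeta^2)+L\Delta/10\le\omega(\epsilon^2+\zeta^2).$$

So the error cap is inactive while $\|\nabla F\|\ge1/16$, and the same reduction applies. ∎

### C.2 Proof of Theorem 2 and Theorem 3(b)

Take $N=\lceil(2\kappa)^{1/4}\rceil$, so that $2\kappa\le N^4\le32\kappa$. The hypotheses of Lemma 1 hold. Let $M=\lceil1024N^2L\Delta/\epsilon^2\rceil$. Choose one of $M$ consecutive epochs uniformly in advance, and output its starting point. Summing (2) gives

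$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{512N^2L\Delta}M+\frac{\omega\zeta^2}{N^4}\le\epsilon^2.$$

The number of rounds is at most $2M(N+1)=O(\kappa^{3/4}L\Delta/\epsilon^2)$. ∎

### C.3 Proof of Theorem 3(c)

Choose $N$ by (17). For large $C_0$, the hypothesis gives $N\ge2$ and $64/N^4\le r$. Take $K=1$ and $J=(T+2)/c_1$, and in (3) replace $\Phi$ by

$$\Phi(w)=\tfrac1{16}\Gamma(2-z_1^2)\,z_1.$$

The argument of Appendix B.2 shows that this $F$ is $O(1)$-smooth and has gap at most $1$. We take $C_\star$ large enough to cover it too. Define the $f_i$ by (18). Assumptions 1–2 hold for small $c_0$.

At a query with $|z_1|\le1$, we have $h=0$ and $b=e_{1,N+2}/(16N^2)$. By (5),

$$-N^2/2\le a_j\le1/(2N^2)\quad\text{for all }j.$$

Hidden coordinates with $s_j=1$ satisfy $a_j\le-N^2/5$. As in Step 3, $\chi<1$ then implies $\|\nabla F\|^2\ge1/200$. So (16) holds at such a query.

As long as all queries satisfy $|z_1|\le1$ and $\|\nabla F\|\ge1/16$, let the compressor replace every $a_j$ by the constant $-N^2/2$. Afterwards let it be the identity. This rule is admissible:

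- The errors are nonpositive. The reference on the block is zero in the first round and strictly negative in each later round before the switch.
- The squared error is at most $\lambda^2N^4$, which (17) permits.
- Only positive $a_j$ receive the wrong sign. Their energy fraction is at most $256/(4N^4)\le r$.

Consider the simulated run in which the block always receives this constant answer. Its $T+1$ points, including the output, are independent of the partition. By Fact 2 and a union bound, for large $m$ they all satisfy $|z_1|\le1$ with probability at least $5/6$. Choose $H$ by Fact 1 as in Step 5.

With probability at least $1/3$, all these points satisfy both $|z_1|\le1$ and $\|\nabla F\|\ge1/16$. On this event the simulated and actual runs coincide, and $\|\nabla f(\hat x)\|\ge2\epsilon$. Averaging fixes a partition with the same guarantee. ∎
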